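# TUMBLEWEED IS PSPACE-COMPLETE ON A SINGLE ROW

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Bahack proved that generalized Tumbleweed is PSPACE-complete, using a grid of crossing lines walled by neutral stones. We ask whether the game needs its second dimension in order to be hard.

It does not. Deciding the winner of an arbitrary configuration on a single row of cells is PSPACE-complete, even with no neutral stones and with all stones of strength 1. In the other direction, a row of $N$ cells without neutral stones, in which $k$ stones can be captured immediately, is solved in time $18^k N^{O(1)}$.

The reduction has no wires. The row splits into independent fights of at most two meaningful moves each, which communicate only through the parity of the number of equally valuable moves. The same argument shows that Amazons is PSPACE-complete on a $1\times N$ board, and that sums of games $\{x\,\|\,y\,|\,z\}$ are PSPACE-complete even when the integers $x>y>z$ are written in unary.

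Combinatorial Games, Computational Complexity, PSPACE-complete Problems, Sums of Games, Tumbleweed, Amazons.

## 1. Introduction

Tumbleweed, designed by Mike Zapawa in 2020, is a territorial game in which stones act along lines of sight. Bahack [2] showed that it is PSPACE-complete on hexagonal boards with arbitrarily many neutral stones. The main difficulty in that proof is to let lines cross without interference, and the line itself is the simplest gadget. We show that one line already carries the full complexity of the game.

Our hard rows are sums of very small games. Morris [12] proved that playing sums is PSPACE-complete, and Yedwab [16], Moews [11] and Wolfe [15] restricted the summands further. Their reductions to shallow summands use numbers of exponential size or precision. A Tumbleweed territory has to be laid out cell by cell, so we need a reduction in which all numbers are polynomially bounded. This reduction also applies to Amazons, whose known hardness proofs [9, 10] use two-dimensional boards.

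In §2 we give the rules on a row and define the decision problem $WRTC$.

In §3 we introduce a game about the parities of labels, and reduce quantified Boolean formulas to it.

In §4 we turn the label game into a sum of fights, and prove that $WRTC$ is PSPACE-complete (Theorem 9).

In §5 we derive the results on sums and on Amazons (Theorems 10 and 11), and solve rows with few capturable stones (Theorem 12).

In §6 we compare the technique with earlier work, discuss its limits, and pose a question.

## 2. Tumbleweed on a Row

2.1. **Stones and Legal Moves.** We use the rules of [2] on a board of $N$ cells in one row. A cell is empty or holds a red or white stone with a positive integer **strength**. There are no gray (neutral) stones unless we say so. Every cell, empty or not, **sees** the nearest stone on its left and the nearest stone on its right, when these exist.

The players Red and White alternate. Regard an empty cell as having strength 0. A player may pass, or choose a cell that sees $s$ stones of the player's color, where $s$ exceeds the strength of the cell. The content of that cell is then replaced by a stone of the player's color and of strength $s$. Replacing an enemy stone is a **capture**.

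Two consecutive passes end the game. Red wins if there are then more red stones than white stones.

2.2. **Safe Intervals and Exposed Stones.** A stone is **exposed** if it can be captured immediately, that is, if it has strength 1 and sees two enemy stones. A **safe interval** of a player is an interval of at least two cells that has stones of that player on both end cells and contains no enemy stone.

**Fact 1.** *The opponent can never play in a safe interval, and its owner can fill its empty cells at any time.*

*Proof.* An inner cell sees no enemy stone. An end cell sees at most one enemy stone and has strength at least 1. So the opponent has no move in the interval, and it stays safe. Each of its empty cells sees a stone of the owner. □

2.3. **The Decision Problem.** The Winning Row Tumbleweed Configuration problem is

$$WRTC=\{\,c \mid c \text{ is a row configuration that Red, moving first, can force to win}\,\},$$

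where $c$ is listed cell by cell, as in [2].

## 3. The Label Game

3.1. **Rules.** A **label game** has labels $1,\dots,U$, rounds $1,\dots,L$ with $L\equiv 3 \pmod 4$, and an integer target $0\le\rho\le L$. Label 1 is called **blank**. Red owns the odd rounds and White owns the even rounds.

Round $t$ offers two **options** $(u_{t,0},r_{t,0})$ and $(u_{t,1},r_{t,1})$, which may be equal. Each consists of a label $u$ and a reward $r\in\{0,1\}$. The rounds are played in order, and in each round the owner selects one option. Red wins if both of the following hold, and White wins otherwise:

(1) Every non-blank label was selected an even number of times.

(2) The selected rewards add up to at least $\rho$.

3.2. **Complexity of the Label Game.** Deciding the truth of a quantified CNF formula

$$\Phi=Q_1x_1\cdots Q_nx_n\;(C_1\wedge\dots\wedge C_m)$$

is PSPACE-complete [14]. We write $|\Phi|$ for its length.

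*Claim* 2. Given $\Phi$, one can compute in polynomial time a label game with $U,L=O(|\Phi|)$ that Red wins if and only if $\Phi$ is true.

*Proof.* The labels are the blank $\circ$, the $2n$ literals, the $m$ clauses, and a hub $z$. Define a graph on the labels. Its edge set $E$ joins every literal to $\circ$, every clause to each of its literals, and every clause to $z$. The rounds come in three groups.

- *Variables.* For $i=1,\dots,n$ there is a round with options $(x_i,0)$ and $(\neg x_i,0)$. Red owns it if $Q_i=\exists$, and White owns it otherwise. The selected literal is called true.
- *Challenges.* For each clause $C$ there is a White round with options $(C,1)$ and $(\circ,0)$. The first option **challenges** $C$.
- *Edges.* For each edge $uv\in E$, with its ends in a fixed order, there is a round with both options equal to $(u,0)$. It is followed by a Red round with options $(u,1)$ and $(v,0)$. The second option **uses** the edge.

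Insert rounds with both options equal to $(\circ,0)$, so that the owners alternate as required and $L\equiv3\pmod 4$. Set $\rho=|E|-n$, which lies between $0$ and $L$.

Suppose that $s$ clauses are challenged. Let $T$ be the set of true literals and challenged clauses, and let $J$ be the set of used edges. An unused edge contributes one label twice, and a used edge contributes each of its ends once. The total reward is $s+|E|-|J|$. Hence Red wins exactly when

$$T \text{ is the set of non-blank vertices of odd degree in } J,\quad\text{and}\quad |J|\le n+s. \tag{3.1}$$

If $\Phi$ is true, Red can make the assignment satisfy every clause. When $s$ is even, Red joins every true literal to $\circ$ and every challenged clause to $z$, using $n+s$ edges. When $s$ is odd, Red joins one challenged clause to a true literal in it, the other true literals to $\circ$, and the other challenged clauses to $z$. This uses $n+s-1$ edges. In both cases (3.1) holds.

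If $\Phi$ is false, White can make some clause $C$ false, and then challenges only $C$. Suppose $J$ meets the parity condition in (3.1). Then $J$ has an edge at $C$, whose other end $y$ is the hub or a false literal. Since $y\notin T$, it has degree at least 2 in $J$. Each of the $n$ true literals has degree at least 1. The literals and the hub are pairwise non-adjacent, so $|J|\ge n+2>n+s$, and White wins. □

## 4. The Computational Complexity of Tumbleweed on a Row

### 4.1. Membership in PSPACE.

*Claim* 3. $WRTC\in$ PSPACE.

*Proof.* The argument of [2] applies. Each placement raises the strength of a cell to 1 or 2, so a game has at most $2N$ placements and $O(N)$ turns. A depth-first search of the game tree uses polynomial space. □

### 4.2. Sums of Fights.

The hardness proof goes through an abstract scoring game. For integers $b\ge1$ and $h>2b$, the **fight** $F(h,b)$ has three states: fresh, open and closed. It starts fresh. Its moves are listed in Table 1. We call $b$ the **coin** of the fight.

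| State | Red's move | White's move |
|---|---|---|
| fresh | Red scores $h$; the fight closes | the fight becomes open |
| open | Red scores $b$; the fight closes | the fight closes |

TABLE 1. The fight $F(h,b)$.

In a **sum of fights** the players alternate, with Red first. On each turn a player moves in one unclosed fight or skips. Play stops when all fights are closed. Red wants a high score and White wants a low one.

A strategy is **busy** if it never skips. We construct busy strategies that work against opponents who may skip. This will let us treat every irrelevant move on the board as a skip.

Fix a label game. We build a sum $S$ of $3L$ fights and a threshold $\tau$, such that the winner of the label game can force the score to his or her side of $\tau$.

### 4.3. The Protocol.

Round $t$ has two **option fights** $A_{t,0},A_{t,1}$ and one **tempo fight** $B_t$. The option fights have **rank** $k_t=2(L-t+1)$, and the tempo fight has rank $k_t-1$.

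Number the turns from 1. The owner of round $t$ has turns $3t-2$ and $3t$, and the other player has turn $3t-1$. Following [2], we describe the intended play as a protocol.

*Phase I: selecting the options.* Round $t$ is **regular** if the moves of turns $3t-2$, $3t-1$, $3t$ are the first moves in its three fights, with the owner moving in $B_t$ and in one option fight, in either order. In a regular round White opens some $A_{t,\varepsilon}$, and Red scores $A_{t,1-\varepsilon}$. We then say that option $\varepsilon$ is selected.

*Phase II: sharing the coins.* After $L$ regular rounds no fight is fresh, and White is to move. The players close the open fights in order of decreasing coin.

The coins will encode the selected labels. Red moves second in phase II, and so obtains half of the total coin value exactly when the coins come in equal pairs. This tests all the parities at once.

### 4.4. The Sizes of the Fights.

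Set

$$\beta=2L+2,\qquad \alpha=6LU\beta,\qquad p_{t,\varepsilon}=2r_{t,\varepsilon}+\beta\,(U-u_{t,\varepsilon}).$$

Note that $0\le p_{t,\varepsilon}\le\beta U$. The fights are defined in Table 2. Each satisfies $h\ge\alpha>4\beta U\ge 2b$.

| Fight | Rank | $h$ | Coin $b$ |
|---|---|---|---|
| $A_{t,\varepsilon}$ | $k_t$ | $\alpha k_t+p_{t,1-\varepsilon}$ | $2\beta u_{t,\varepsilon}$ |
| $B_t$ | $k_t-1$ | $\alpha(k_t-1)$ | $2\beta$ |

TABLE 2. The fights of round $t$. A tempo fight has the coin of the blank label.

List the ranks in non-increasing order as $\sigma_1,\dots,\sigma_{3L}$, so that

$$\sigma_{3t-2}=\sigma_{3t-1}=k_t,\qquad \sigma_{3t}=k_t-1,$$

and put $\sigma_i=0$ for $i>3L$. Define

$$K=\sum_{i\text{ odd}}\sigma_i,\qquad \gamma=\beta UL+\beta\,\frac{L-1}{2},\qquad \tau=\alpha K+\gamma+2\rho-1.$$

Since $2\le\gamma+2\rho\le 3LU\beta$, we have

$$\alpha K\le\tau-1\quad\text{and}\quad\tau+1\le\alpha(K+1). \tag{4.1}$$

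A player's **rank total** is the sum of the ranks of the fights in which that player moved first. At the end of play the two rank totals add up to $\sum_i\sigma_i$. Apart from its rank term, each fight adds between $0$ and $2\beta U$ to the score, and $3L\cdot2\beta U=\alpha$. So if Red's rank total is $K'$, then

$$\alpha K'\le\text{score}\le\alpha(K'+1). \tag{4.2}$$

### 4.5. Correctness Claims.

Let $P$ be the winner of the label game. We say that $P$ **succeeds** if $P$ is Red and the final score is at least $\tau+1$, or if $P$ is White and it is at most $\tau-1$.

Player $P$ uses the following busy strategy.

(1) If some fight is fresh, move in a fresh fight of highest rank. On turn $3t-2$, if all earlier rounds were regular, break the tie as follows. Let $\varepsilon$ be the option prescribed by $P$'s winning strategy in the label game. As White move in $A_{t,\varepsilon}$, and as Red move in $A_{t,1-\varepsilon}$. Break other ties arbitrarily.

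(2) If no fight is fresh, close an open fight with the largest coin.

Fix any play in which $P$ follows this strategy. Let $\pi_i$ be the highest rank of a fresh fight just before turn $i$, with $\pi_i=0$ if there is none. At most $i-1$ fights have been touched by then, so $\pi_i\ge\sigma_i$.

*Claim* 4. If $\pi_i>\sigma_i$ for some turn $i$ of $P$, then $P$ succeeds.

*Proof.* The rank total of $P$ is the sum of the $\pi_i$ over $P$'s turns. It therefore exceeds the sum of the $\sigma_i$ over those turns. So Red's rank total is at least $K+1$ if $P$ is Red, and at most $K-1$ if $P$ is White. Apply (4.2) and (4.1). □

*Claim* 5. If $\pi_i=\sigma_i$ for every turn $i$ of $P$, then all rounds are regular, and the selected options form a play of the label game that $P$ wins.

*Proof.* Assume that the rounds before $t$ were regular. Just before turn $3t-2$, the fresh fights are then exactly those of rounds $t,\dots,L$.

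Suppose $P$ owns round $t$. On turn $3t-2$, $P$ moves in the prescribed option fight. Since $\pi_{3t}=k_t-1$, the opponent must have moved in the other option fight on turn $3t-1$. Then $P$ moves in $B_t$. The round is regular, and the selected option is the one prescribed by $P$'s winning strategy.

Suppose the opponent owns round $t$. Since $\pi_{3t-1}=k_t$, on turn $3t-1$ player $P$ moves in a fresh option fight of round $t$. Turn $3t+1$ also belongs to $P$, so $\pi_{3t+1}=\sigma_{3t+1}=k_t-2$. Thus all three fights of round $t$ were touched during its three turns, and the round is regular. Either option is a legal choice for the opponent in the label game. □

*Claim* 6. Under the hypothesis of Claim 5, $P$ succeeds.

*Proof.* Let $(u_t,r_t)$ be the option selected in round $t$. After turn $3L$, Red has scored

$$\alpha K+\sum_t\bigl(2r_t+\beta(U-u_t)\bigr). \tag{4.3}$$

The open fights have the coins $2\beta u_1,\dots,2\beta u_L$, together with $(L-1)/2$ coins $2\beta$ from White's tempo fights. Their number $(3L-1)/2$ is even, because $L\equiv3\pmod4$. List them as $b_1\ge\dots\ge b_{2q}$, and put

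$$\Delta=\sum_{j=1}^q(b_{2j-1}-b_{2j})\ge0.$$

White moves next. If $P$ is Red, her $j$-th move in this phase follows at most $2j-1$ moves of the phase. So for each $j\le q$ it scores at least $b_{2j}$. If $P$ is White, his $j$-th move likewise denies Red a coin of at least $b_{2j-1}$. Hence Red's gain in this phase is at least (if $P$ is Red), or at most (if $P$ is White),

$$\sum_{j=1}^q b_{2j}=\beta\sum_t u_t+\beta\,\frac{L-1}2-\frac\Delta2 .$$

Adding (4.3), the corresponding bound on the final score is

$$V=\alpha K+\gamma+2\sum_t r_t-\frac\Delta2=\tau+1+2\Bigl(\sum_t r_t-\rho\Bigr)-\frac\Delta2 .$$

If $P$ is Red, every non-blank label occurs an even number of times among the coins. So does the blank, since the number of coins is even. Thus $\Delta=0$. Also $\sum_t r_t\ge\rho$, so $V\ge\tau+1$.

If $P$ is White, there are two cases. If $\sum_t r_t\le\rho-1$, then $V\le\tau-1$ directly. Otherwise some non-blank label occurs an odd number of times. Then $b_{2j-1}\ne b_{2j}$ for some $j$, so $\Delta\ge2\beta$ and $V\le\tau+1+2L-\beta=\tau-1$. □

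We collect these claims in the form used from now on.

**Theorem 7.** *Given $\Phi$, one can compute in polynomial time a sum $S$ of fights $F(h_i,b_i)$, $1\le i\le f$, and an integer $\tau>0$, such that $\tau$ and $H=\sum_i h_i$ are $O(|\Phi|^5)$ and:*

*(1) If $\Phi$ is true, Red has a busy strategy that guarantees a score of at least $\tau+1$.*

*(2) If $\Phi$ is false, White has a busy strategy that guarantees a score of at most $\tau-1$.*

*Both guarantees hold against an opponent who may skip.*

*Proof.* Apply the construction to the label game of Claim 2, and use Claims 4–6. We have $\alpha=O(|\Phi|^3)$, and both $H$ and $\tau$ are $O(\alpha L^2)$. □

### 4.6. The Gadget.

Write $\mathsf R$ and $\mathsf W$ for stones of strength 1, and $\square$ for an empty cell. The **block** of the fight $F(h,b)$ is

$$\mathsf R\;\square^{a}\;\mathsf W\;\square^{b}\;\mathsf R,\qquad a=h-b-1\ge b.$$

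Its **interior** consists of the $h$ cells between the red stones: the left gap, the middle stone and the right gap.

```
fresh                     R . . . . W . . R
Red scores h = 7          R . . . . R . . R
White opens               R W . . . W . . R
  then Red scores b = 2   R W . . . W R . R
  or White closes         R W . . . W . W R
```

Figure 4.1. The block of $F(7,2)$ and its intended moves. The capturing stone in the second line has strength 2.

The configuration $c(\Phi)$ consists of the $f$ blocks of $S$ side by side, followed by $H$ red stones and then $2f+2\tau$ white stones. All stones have strength 1. The number of cells is

$$N=2(H+2f+\tau).$$

The red stone on the first cell sees at most one stone, so it is never captured. Every other stone outside the interiors is adjacent to a stone of its own color, so Fact 1 protects it. Thus, outside the interiors, Red always has $H+2f$ stones and White always has $2f+2\tau$.

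*Claim* 8. Red wins $c(\Phi)$ moving first if and only if $\Phi$ is true.

*Proof.* Let $P$ be the player to whom Theorem 7 gives a strategy. $P$ keeps an imaginary copy of $S$. When the opponent places a stone in the interior of a block whose fight is not closed, $P$ records a move in that fight. Any other action of the opponent is recorded as a skip. Until all fights are closed, $P$ makes only the moves described below, one for each move of the busy strategy.

It follows that the interior of a fresh block is untouched. The interior of an open block has received exactly one stone, a white one. That stone lies in a gap, because the middle cell of an untouched block sees no white stone.

Suppose $P$ is Red.

- In a fresh fight she captures the middle stone. The block becomes a safe interval with $h$ interior cells.
- In an open fight one of the gaps is still empty. She plays on its cell next to the middle stone, which sees the red stone at the end of the block. This puts the whole gap, at least $b$ cells, in a safe interval.

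Suppose $P$ is White.

- In a fresh fight he plays on the leftmost cell of the left gap, which sees the middle stone. This creates a safe interval of $a+1=h-b$ cells.
- In an open fight the right gap is still empty, and he plays on its rightmost cell. The whole interior becomes a safe interval.

When all fights are closed, $P$ fills these safe intervals, and only then starts passing. The game cannot end before $P$ passes.

Let $v$ be the final score in the copy. If $P$ is Red, she ends with at least $H+2f+v\ge N/2+1$ stones. If $P$ is White, he ends with at least $2f+2\tau+(H-v)\ge N/2+1$ stones. □

### 4.7. Tumbleweed on a Row is PSPACE-Complete.

Claims 3 and 8 give our main result.

**Theorem 9.** *$WRTC$ is PSPACE-complete, even for configurations with no gray stones in which every stone has strength 1.*

*Remark.* Place $c(\Phi)$ along a row of a large enough hexagonal board, and fill all other cells with gray stones of strength 6. These can never be replaced and count for neither player, so the game is unchanged. The theorem of [2] therefore holds even when all the other cells lie on one straight segment.

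## 5. Two Consequences and an Algorithm

5.1. **Sums of Games with Three Stops.** We use the normal-play notation of [4], in which $\{x\,\|\,y\,|\,z\}$ stands for $\{x\mid\{y\mid z\}\}$. A sum of switches $\{x\mid y\}$ with $x>y$ is solved by playing in order of decreasing $x-y$ [4]. One more stop makes the problem PSPACE-complete.

**Theorem 10.** *Given integers $x_i>y_i>z_i$ in unary, it is PSPACE-complete to decide whether Left, moving first, wins $\sum_i\{x_i\,\|\,y_i\,|\,z_i\}$.*

*Proof.* Plays have polynomial length, which gives membership. For hardness, take the summands $\{h_i\,\|\,b_i\,|\,0\}$ from Theorem 7, and subtract $\tau$ from the three stops of the first one. Identify Left with Red. The moves in a summand are those of its fight, until the fight closes and the summand becomes an integer.

Player $P$ follows the busy strategy, and treats the opponent's moves in integers as skips. Such a move changes that integer in $P$'s favor. As long as a fight is unclosed, $P$ has a move. Afterwards the position is a sum of integers, whose total is at least $1$ if $P$ is Left and at most $-1$ if $P$ is Right. So $P$ wins, whoever moves next. □

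5.2. **Amazons on a Row.** In Amazons, a player slides one of his or her amazons through one or more empty cells in a straight line. That amazon then shoots an arrow, which travels in the same way and may cross or land on the cell just vacated. The cell where the arrow lands is burnt, and stays blocked. A player who cannot move loses.

**Theorem 11.** *Deciding the winner of an Amazons position on a $1\times N$ board, with arbitrarily many amazons, is PSPACE-complete, even if no cell is initially burnt.*

*Proof.* Every move reduces the number of empty cells by one, which gives membership.

Now let $\mathsf R$ and $\mathsf W$ denote amazons, with Red moving first. Represent each fight $F(h,b)$ of Theorem 7 by the block

$$\mathsf W\;\square^{h-b}\;\mathsf R\;\square^{b}\;\mathsf W.$$

The row consists of $\square^{H}\,\mathsf R$, then the blocks, then $\mathsf W\,\square^{2\tau}$. It has $2(H+\tau)$ empty cells.

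A **room** of size $g$ is a run of $g$ empty cells with an amazon at one end, and a burnt cell or the edge of the board at the other. The opponent cannot enter it or shoot into it. Its owner can make $g$ moves there, each time stepping one cell inward and burning the vacated cell. Red starts with a room of size $H$, and White with one of size $2\tau$.

An amazon **seals** an adjacent empty gap of length $g\ge1$ by sliding to its farthest cell and burning its own starting cell. This leaves a room of size $g-1$, so it yields $g$ moves in all.

Player $P$ again keeps a copy of $S$. An opposing move is recorded in fight $i$ if the moving amazon started in block $i$ and that fight is not closed. Otherwise it is recorded as a skip. Observe that a gap stays empty as long as neither of its two bounding amazons has moved.

Suppose $P$ is Red.

- In a fresh fight she slides to the leftmost cell of the left gap and burns the rightmost cell of the right gap. This leaves a room of size $h-1$, and yields $h$ moves.
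- In an open fight only one amazon of the block has moved, a white one. She seals the gap on the other side, which yields at least $b$ moves.

Suppose $P$ is White.

- In a fresh fight he seals the left gap with the left amazon, which yields $h-b$ moves.
- In an open fight the other two amazons have not moved. He seals the right gap, which yields $b$ more moves.

Once all fights are closed, $P$ uses up the rooms. Let $v$ be the score in the copy. Before running out of moves, $P$ makes at least $H+v$ moves as Red, or at least $2\tau+H-v$ moves as White. In either case this is at least $H+\tau+1$.

If $P$ were ever unable to move, the opponent would have made at least as many moves as $P$. That would require more than $2(H+\tau)$ empty cells. So $P$ wins. □

5.3. **Rows with Few Exposed Stones.** Each block of $c(\Phi)$ has one exposed stone. Unless P = PSPACE, a reduction cannot make do with $O(\log N)$ of them.

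**Theorem 12.** *For a Tumbleweed row of $N$ cells with no gray stones and $k$ exposed stones, the final difference of territories under optimal play can be computed in time $18^kN^{O(1)}$.*

*Proof.* We may assume that the row has a stone. The initial stones cut it into gaps, possibly of length zero. A gap is **contested** if it lies between stones of different colors.

*Settled cells.* An initial stone that is not exposed is never captured. Indeed, it has strength at least 2, or it ends a safe interval, or it is the first or last stone of the row. In the last case only its owner can play beyond it while it stands, so it never sees two enemy stones. It follows that an uncontested gap can be filled by the owner of its bounding stones and by nobody else. We call all these cells settled for their owners.

*An abstract game.* A state marks each contested gap as free or as claimed by one player, and each exposed stone as captured or not. Initially all contested gaps are free. There are two kinds of move:

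(1) Claim a free gap of positive length.

(2) Capture an uncaptured exposed enemy stone, provided its owner has claimed neither adjacent gap. This claims both adjacent gaps.

A player's **share** consists of that player's settled cells, claimed gaps, and those cells of exposed stones that currently have that player's color. Let $d(s)$ be the size of Red's share minus the size of White's in state $s$. Define recursively

$$V_R(s)=\max\{M_R(s),\min\{M_W(s),d(s)\}\},$$
$$V_W(s)=\min\{M_W(s),\max\{M_R(s),d(s)\}\}.$$

Here $M_R(s)$ is the maximum of $V_W$ over Red's moves from $s$, and $M_W(s)$ is the minimum of $V_R$ over White's moves. An empty maximum is $-\infty$ and an empty minimum is $+\infty$. Let $v$ be the value of $V_R$ at the initial state. We show that Red can guarantee a difference of at least $v$ on the board. The symmetric argument shows that White can guarantee at most $v$.

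*Translating moves.* Red claims a gap by playing next to its white end, and captures a stone by replacing it. Either way, each gap she claims lies in a safe interval together with its red bounding stone.

She records a white placement in a free gap as a claim, and a white capture as a capture. The latter is legal in the abstract game, since a red stone next to a gap claimed by Red is safe. White's other actions leave the state unchanged. All white stones stay within White's share.

Red's abstract moves are legal on the board. A free gap is empty and its bounding stones have their initial colors. An uncaptured exposed white stone with no adjacent gap claimed by White has always seen two red stones, so it still has strength 1.

*Red's strategy.* Red keeps $V_R(s)\ge v$ on her turns and $V_W(s)\ge v$ on White's turns. On her turn, if $M_R(s)\ge v$, she makes a move that attains it. Otherwise $M_W(s)\ge v$ and $d(s)\ge v$, so $V_W(s)\ge v$. She then fills an empty cell of her share, or passes if there is none.

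On White's turn we have $M_W(s)\ge v$ and $\max\{M_R(s),d(s)\}\ge v$. So $V_R\ge v$ holds afterwards, whether or not White changes the state. When the game ends, Red has passed in the final state. Her share is therefore full and $d(s)\ge v$, as required.

*Running time.* Call a contested gap **ordinary** if neither of its bounding stones is exposed. Suppose two free ordinary gaps have lengths $x\ge y>0$. Exchanging their names matches the states that follow a claim of the first with those that follow a claim of the second. In matched states, $d$ favors the player who claimed the first by $0$, $x-y$ or $2(x-y)$. The recursion is monotone in $d$, so we may restrict both players to claiming ordinary gaps in order of decreasing length.

A state is then described by the marks of the $k$ exposed stones and their at most $2k$ gaps, the number of claimed ordinary gaps, and the contribution of those gaps to $d$. There are at most $2^k\,3^{2k}(N+1)(2N+1)$ such descriptions, and dynamic programming evaluates the recursion. □

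## 6. Conclusion

6.1. **Parity in Place of Bridges.** Bahack [2] protects the crossings of a formula with races. Our reduction has nothing to cross. Two occurrences of a label are two gaps of equal length, and their places in the row do not matter.

Several ingredients come from earlier work. Ordering the play by large stakes, and finishing with a sum of switches, are ideas from the work of Yedwab [16] and Moews [11], which we know through Wolfe's account [15]. In particular, Moews showed that sums of games $\{x\,\|\,y\,|\,z\}$ are NP-hard when the numbers are written in binary. Stakes of polynomial size are used to order the moves of the scoring game Incidence [1]. Condition (3.1) asks for a short $T$-join [8]. Testing a single clause by matching it to a literal resembles the hardness proof for online matching in [13]. What we add is the encoding of labels as coins that must pair up, which gives PSPACE-hardness with three stops and polynomially bounded numbers.

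Other recent results also concern thin boards or simple summands. Davies and Kutner [6] prove that Fjords is PSPACE-complete on subcubic trees. Dickey and Mader [7] prove the same for Kalah, through a game on a line in which one move changes many distant pits. Burke, Ferland, Huntemann and Teng [5] show that sums of superstars are intractable. Sums of Amazons positions on two rows were studied by Berlekamp [3].

6.2. **Reachable Configurations.** Bahack [2, §5.2] raises the possibility that reachable configurations are easier than arbitrary ones. On a row this does happen, unless P = PSPACE.

Start with one red stone, one white stone and no gray stone. By the first step in the proof of Theorem 12, neither can ever be captured. Every later stone ends a safe interval when it is placed. So no stone is ever exposed, and all reachable configurations are solved in polynomial time. In particular, the configurations of Theorem 9 do not arise from a two-stone opening. We make no claim about reachable or gray-free configurations on the hexagonal board.

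6.3. **Two Rows Without Gray Stones?** With gray stones, Theorem 9 extends to strips of any fixed height. Without them, our proof depends on Fact 1, which fails once a cell can see in more than two directions. We do not know the complexity of gray-free Tumbleweed on two rows. By Theorem 7, PSPACE-hardness would follow from realizing there the fights $F(h,b)$, and a balancing territory, independently of one another and in polynomial size.
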